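# The width property and restricted isometries on subsets of columns

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Compressed Sensing deals with the recovery of a sparse, or nearly sparse, vector $u\in\mathbb R^m$ from the measurements $\Phi u$, where $\Phi$ is an $n\times m$ matrix and $n<m$. Two properties of $\Phi$ are commonly used to guarantee that $\ell_1$-minimization solves this problem. One comes from the theory of widths and the other from geometry of the columns. In this paper we study how far apart they are. Throughout,
$$L:=\ln(em/n),$$
a vector is called $k$-sparse if it has at most $k$ nonzero coordinates, and $\Phi_J$ is the matrix formed by the columns of $\Phi$ with indices in $J\subset[1,m]$.

The matrix $\Phi$ has the Width Property (WP) with constant $C_0\ge1$ if every $x$ in its null space $\mathcal N(\Phi)$ satisfies
$$\|x\|_2\le S^{-1/2}\|x\|_1,\qquad S:=C_0^{-2}n/L. \tag{1.1}$$
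Such matrices exist with an absolute $C_0$, and the order of $S$ is optimal ([K], [GG]). The restricted isometry constant $\delta_k(\Phi)$ of Candès and Tao [CT] is the least $\delta$ such that
$$(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2$$
for all $k$-sparse $x$. A bound $\delta_k\le\delta<1$ is called the Restricted Isometry Property (RIP) of order $k$.

Kashin and Temlyakov [KT] proved that WP is equivalent to each of two error estimates for $\ell_1$-minimization with sparsity $k\asymp n/L$. In the last section of [KT] they showed directly that RIP of this order implies WP. It is natural to ask whether some form of RIP can be added to their list of equivalent properties.

We first recall what is known. There are random matrices which are good for $\ell_1$-minimization and do not satisfy RIP (see [F], [CM], [DLR]). These results concern the matrix itself. Since WP depends only on $\mathcal N(\Phi)$, a converse to [KT] should at least allow row operations.

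The closest result known to us is due to Cahill, Chen, and Wang [CCW]. They constructed a matrix with the $\ell_1$ null space property of order $s$ and $n\ge Cs\log^4m$ rows which is not row equivalent to a matrix with $\delta_{2s}\le\delta$, for a prescribed $\delta<1/\sqrt2$. Their null space contains a vector with comparable $\ell_1$- and $\ell_2$-norms, so WP fails for it. Also, their obstruction is carried by $s$ columns: after these are deleted, the null space is that of an RIP matrix. This leaves room for a converse in the spirit of the restricted invertibility theorem [BT], stating that a WP matrix has a large set of columns which satisfies RIP after a change of coordinates.

We now describe our results, which show that there is no such converse. For a matrix $\Psi$, let $\kappa_k(\Psi)$ be the ratio of the maximum of $\|\Psi x\|_2^2$ to its minimum over $k$-sparse unit vectors, with $\kappa_k(\Psi)=\infty$ if the minimum is zero. Thus $\delta_k(\Psi)\le\delta$ implies $\kappa_k(\Psi)\le 2/(1-\delta)$. For a nonempty $J$ put
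$$\kappa_k(\Phi,J):=\inf_{Q,D}\kappa_k(Q\Phi_JD).$$
Here $Q$ is any matrix with $n$ columns and $D$ is any diagonal matrix with positive diagonal. So we allow deletion of columns, arbitrary row operations, and rescaling of columns. This quantity depends only on $\mathcal N(\Phi)$, is at least $1$, and is nondecreasing in $k$ and $J$. It equals $1$ if the columns of $\Phi_J$ are linearly independent. Hence a matrix of rank $n$ always has $n$ columns that can be made isometric.

The main result (Theorem 2.1) says that in general one cannot do essentially better. For all $n<m$ we construct a matrix $\Phi$ which has WP with an absolute constant and satisfies
$$\kappa_k(\Phi,J)\ge \frac cn\min\Big(|J|,\frac{k^2}{L}\Big)\qquad\text{for all $k$ and all $J$}. \tag{1.2}$$
Thus, for fixed $\delta<1$ and $k\ge C(\delta)(nL)^{1/2}$, no set of more than $C(\delta)n$ columns of $\Phi$ can be brought to the form $\delta_k\le\delta$. This includes the order $k\asymp n/L$ of [KT] whenever $n/L^3$ is large, in particular for large $n$ and $m$ polynomial in $n$. The matrix recovers all vectors of sparsity $cn/L$ in $\mathbb R^m$, but its RIP submatrices of that order compress only by a bounded factor.

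In Section 3 we give a second example, for smaller $k$. There, for fixed $\delta$, RIP of order $k\ge C(\delta)\log^2m$ is impossible on more than $C(\delta)n\log^3m$ columns.

Section 4 contains estimates in the opposite direction. For $k\le S/4$ and $S\le |J|\le k^2/L$, the bound (1.2) is best possible up to a factor $CL$. For $m=n^\alpha$, $\alpha>1$, the power $\log^2m$ in the second example cannot be replaced by a power smaller than $1/2$. We do not know whether the bound $Cn$ on the number of columns persists for orders $k$ between $\log^2m$ and $(nL)^{1/2}$.

The letters $c,C$ denote positive absolute constants. We write $\|\cdot\|_F$ for the Frobenius norm and $s_1(X)\ge s_2(X)\ge\dots$ for singular values. A Gaussian matrix has independent $N(0,1)$ entries. The corank of an orthogonal projection is the dimension of its kernel.

## 2. New results

The example has the form $\Phi=G+tHU$, where $G$ and $H$ are Gaussian and $U$ has sparse columns and about $1000n$ rows. The term $G$ provides WP. The rows of $U_J$ serve as sparse test vectors.

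Testing a sparse matrix on its rows is a known way to disprove RIP (see [Ch], [NN], [GMM]). Here the test has to work for all $J$, $Q$, and $D$ at once.

We begin with a version of the known fact that correlated Gaussian matrices are good for $\ell_1$-minimization (see [RWY]).

**Lemma 2.1.** *Let $B$ be a $p\times m$ matrix whose columns have $\ell_2$-norm at most $a$, and let $\|Bx\|_2\ge\|x\|_2$ for all $x$. Let $Z$ be an $n\times p$ Gaussian matrix. Then, with probability at least $1-e^{-n/32}$, the matrix $ZB$ has WP with a constant $C_0$ depending only on $a$.*

*Proof.* Let $T:=\{x:\|x\|_2\le1,\ \|x\|_1\le S^{1/2}\}$. Let $g$ be a standard Gaussian vector in $\mathbb R^p$ and $\xi:=B^Tg$. For $x\in T$ and $\tau\geq0$,
$$\langle g,Bx\rangle\le\tau S^{1/2}+\Big(\sum_i(|\xi_i|-\tau)_+^2\Big)^{1/2},\qquad \mathbb E(|\xi_i|-\tau)_+^2\le2a^2e^{-\tau^2/(2a^2)}.$$
Taking $\tau=a(2\ln(m/S))^{1/2}$ we obtain
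$$\mathbb E\max_{x\in T}\langle g,Bx\rangle\le2a(S\ln(em/S))^{1/2}\le 2aC_0^{-1}\big((2+2\ln C_0)n\big)^{1/2}.$$
For large $C_0$ this is at most $\sqrt n/4$.

We use Gordon's theorem ([G]; [FR, Theorem 9.21]): for a compact subset $\Omega$ of the unit sphere and $u>0$,
$$\mathbb P\Big(\min_{z\in\Omega}\|Zz\|_2\le\frac n{\sqrt{n+1}}-\mathbb E\max_{z\in\Omega}\langle g,z\rangle-u\Big)\le e^{-u^2/2}.$$
Let $\Omega$ be the set of unit vectors in $B(T)$ and $u=\sqrt n/4$. Then $\mathcal N(Z)\cap\Omega=\emptyset$ with the stated probability. If $x\in\mathcal N(ZB)$ violated (1.1), then after the normalization $\|Bx\|_2=1$ we would have $x\in T$ and $Bx\in\mathcal N(Z)\cap\Omega$. ∎

For an integer $d\ge1$, denote by $\mathcal A_d$ the set of symmetric $n\times n$ matrices with $0\preceq A\preceq \mathrm{Id}$ and $\operatorname{tr}A=d$. For a vector or a matrix $X$ put $|X|_A:=\|A^{1/2}X\|_F$.

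**Lemma 2.2.** *Let $Z$ be an $n\times p$ Gaussian matrix, $p\ge16n$. With probability at least $1-2e^{-pd/32}$,*
$$\tfrac12\sqrt{pd}\le|Z|_A\le\tfrac32\sqrt{pd}\qquad\text{for all }A\in\mathcal A_d.$$

*Proof.* We have $\sqrt d\,s_n(Z)\le|Z|_A\le\sqrt d\,s_1(Z)$. It is known (see [DS]) that $\mathbb Es_n(Z)\ge\sqrt p-\sqrt n$ and $\mathbb Es_1(Z)\le\sqrt p+\sqrt n$. So the expectations of $\inf_A|Z|_A$ and $\sup_A|Z|_A$ lie between $\frac34\sqrt{pd}$ and $\frac54\sqrt{pd}$. Both functions are 1-Lipschitz in $\|\cdot\|_F$. Apply Gaussian concentration with deviation $\sqrt{pd}/4$. ∎

The next two lemmas allow us to replace an arbitrary $Q$ by a member of $\mathcal A_d$.

**Lemma 2.3.** *Let $\Psi$ have $M\ge k$ columns and satisfy $\|\Psi x\|_2^2\ge\lambda\|x\|_2^2$ for $k$-sparse $x$. Then $\|\Pi\Psi\|_F^2\ge\lambda M/2$ for every orthogonal projection $\Pi$ of corank at most $k/2$.*

*Proof.* Let $|T|=k$. The vectors $x$ supported on $T$ with $\Pi\Psi x=\Psi x$ form a subspace of dimension at least $k/2$. Summing over an orthonormal basis of it gives $\|\Pi\Psi_T\|_F^2\ge\lambda k/2$. Now average over $T$. ∎

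**Lemma 2.4.** *Let $Q$ have $n$ columns, let $F$ be a subspace of $\mathbb R^n$, and let $d\ge1$. There is an orthogonal projection $\Pi$ of corank at most $d+\dim F$ with the following property. Either $\Pi Q=0$, or there are $\theta>0$ and $A\in\mathcal A_d$ such that $A$ vanishes on $F$ and*
$$\|\Pi Qz\|_2^2\le\theta|z|_A^2\le\|Qz\|_2^2,\qquad z\in\mathbb R^n. \tag{2.1}$$

*Proof.* Let $Q_1$ be $Q$ followed by the orthogonal projection onto $(QF)^\perp$. If $\operatorname{rank}Q_1<d$, let $\Pi$ be the projection whose kernel is the range of $Q$.

Otherwise put $s_j:=s_j(Q_1)$. Replace each eigenvalue $s_j^2$ of $Q_1^TQ_1$ by $\min(s_j^2,s_d^2)$, and write the resulting matrix as $\theta A$ with $\operatorname{tr}A=d$. Then $\theta\ge s_d^2$, so $A\in\mathcal A_d$. Also $\theta A\preceq Q_1^TQ_1$, which gives the right-hand inequality in (2.1) and shows that $A$ vanishes on $F$. The left-hand inequality holds if the kernel of $\Pi$ is spanned by $QF$ and the first $d$ left singular vectors of $Q_1$. ∎

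We now construct $U$. Put $q:=\lceil200L\rceil$, assume that $q\le n$, and set
$$b:=64\lceil16n/q\rceil,\qquad N:=qb,\qquad r:=N/32 .$$
Then $1024n\le N\le1088n$, and $r/2$ is an integer not less than $16n$.

**Lemma 2.5.** *There is an $N\times m$ matrix $U$, with exactly $q$ nonzero entries $\pm q^{-1/2}$ in each column, such that*
$$s_r(U_I)^2\ge\frac{M}{8N}\qquad\text{whenever } |I|=M\ge N.$$

*Proof.* We use the block distribution of [KN]. Split the rows into $q$ blocks of size $b$. In each column and each block, independently, choose one position uniformly at random and place $\pm q^{-1/2}$ there with a random sign.

Let $u$ be such a column, and let $P$ be a fixed orthogonal projection of rank at most $2r$. Then $q\|Pu\|_2^2=\varepsilon^TP'\varepsilon$, where $\varepsilon$ is the vector of signs and $P'$ is the principal submatrix of $P$ on the chosen positions. With $\gamma$ a standard Gaussian vector in $\mathbb R^q$,
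$$\mathbb E_\varepsilon e^{\varepsilon^TP'\varepsilon/4}=\mathbb E_\gamma\mathbb E_\varepsilon e^{\langle\gamma,(P'/2)^{1/2}\varepsilon\rangle}\le\mathbb E_\gamma e^{\gamma^TP'\gamma/4}=\det(\mathrm{Id}-P'/2)^{-1/2}\le e^{\operatorname{tr}P'/2}.$$
Averaging over the positions and using $e^{y/2}\le1+y$ on $[0,1]$, we get
$$\mathbb Ee^{q\|Pu\|_2^2/4}\le e^{\operatorname{tr}P/b}\le e^{q/16}. \tag{2.2}$$

Let $I_0\subset I$ with $|I_0|=2r$, and let $P$ be the projection onto the span of the columns $u_i$, $i\in I_0$. The other $M':=M-2r\ge M/2$ columns of $U_I$ are independent of $P$. By (2.2),
$$\mathbb P\Big(\sum_{i\in I\setminus I_0}\|Pu_i\|_2^2\ge M'/2\Big)\le e^{-qM'/16}\le e^{-6LM}.$$
For a given $M$ there are at most $(2em/M)^M\le e^{2LM}$ pairs $(I,I_0)$. Since $\sum_{M\ge N}e^{-4LM}<1$, some $U$ satisfies $\|U_I-PU_I\|_F^2\ge M/4$ for all these pairs.

Guruswami and Sinop [GS] proved that for $r'\ge r$ every matrix $X$ with at least $r'$ columns has $r'$ columns such that the projection $P$ onto their span satisfies
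$$\|X-PX\|_F^2\le\frac{r'+1}{r'-r+1}\sum_{j>r}s_j(X)^2.$$
With $X=U_I$ and $r'=2r$ this gives $M/4\le2Ns_r(U_I)^2$. ∎

**Theorem 2.1.** *There are absolute constants $C_0$ and $c>0$ with the following property. For all $n<m$ there is an $n\times m$ matrix $\Phi$ of rank $n$ which has WP with constant $C_0$ and satisfies (1.2) for every $k\ge1$ and every nonempty $J\subset[1,m]$.*

*Proof.* Note that $\kappa_k(\Phi,J)=\infty$ if $k>n$ and $|J|>n$. If $n<q$, then $n\le201L$, and any matrix of rank $n$ will do. Indeed, (1.1) is then trivial for $C_0^2\ge201$, and in the remaining cases $k\le n$ or $|J|\le n$ the right side of (1.2) is at most $201c$. So let $q\le n$, and fix $U$ from Lemma 2.5.

*Choice of $\Phi$.* Let $G$ and $H$ be independent Gaussian matrices of sizes $n\times m$ and $n\times N$. Put
$$\Phi:=G+tHU,\qquad t:=120.$$
This matrix has rank $n$ almost surely. It equals $ZB$ with $Z=[G\ \ H]$ and $Bx=(x,tUx)$. By Lemma 2.1 it has WP, with an absolute constant, with probability at least $1/2$.

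For $M\ge N$ put
$$d=d(M):=\lceil(Mq)^{1/2}\rceil,\qquad\sigma=\sigma(M):=(M/8N)^{1/2}.$$
Suppose that $d\le n$ and $|I|=M$. Call a row of $U_I$ *heavy* if it has more than $d$ nonzero entries. Since $U_I$ has $Mq\le d^2$ nonzero entries, there are at most $d\le r/2$ heavy rows. Let $\widetilde U_I$ be obtained by replacing them with zeros. This is a perturbation of rank at most $r/2$, so
$$s_{r/2}(\widetilde U_I)\ge s_r(U_I)\ge\sigma. \tag{2.3}$$

Let $O_I$ be the $N\times(r/2)$ matrix of the first $r/2$ left singular vectors of $\widetilde U_I$. It does not depend on $H$, so $HO_I$ is Gaussian. We apply Lemma 2.2 to $G_I$, $H$, and $HO_I$. We have $d\ge q\ge200L$ and $Nd\ge1024d^2\ge1024Mq$. Hence, outside an event of probability $6e^{-6LM}$, all $A\in\mathcal A_d$ satisfy
$$|G_I|_A\le\tfrac32\sqrt{Md},\qquad|H|_A\le\tfrac32\sqrt{Nd},\qquad|HO_I|_A\ge\tfrac1{16}\sqrt{Nd}. \tag{2.4}$$
There are at most $e^{LM}$ sets $I$ of size $M$. Therefore we can fix $G$ and $H$ so that $\Phi$ has rank $n$, has WP, and satisfies (2.4) for all such $M$ and $I$.

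*The main estimate.* We claim that
$$\kappa_{6d}(\Phi,J)\ge10^{-5}M/N\qquad\text{if } |J|=2M,\quad M\ge N,\quad d=d(M). \tag{2.5}$$
If $d>n$, the left side is infinite. Let $d\le n$, and suppose that $\Psi=Q\Phi_JD$ satisfies
$$\lambda\|x\|_2^2\le\|\Psi x\|_2^2\le\Lambda\|x\|_2^2,\qquad\lambda>0,$$
for all $6d$-sparse $x$. After multiplying $D$ by a constant, we can split $J$ into two sets $J_1,J_2$ of size $M$ so that $D_{ii}\ge1$ on $J_1$ and $D_{ii}\le1$ on $J_2$.

Let $F$ be spanned by the columns of $H$ that correspond to heavy rows of $U_{J_1}$ or of $U_{J_2}$. Then $\dim F\le2d$, and Lemma 2.4 gives a projection $\Pi$ of corank at most $3d$. Since $6d\le M$, Lemma 2.3 gives
$$\|\Pi\Psi_{J_2}\|_F^2\ge\lambda M/2. \tag{2.6}$$
In particular $\Pi Q\ne0$, so (2.1) holds with some $A\in\mathcal A_d$ vanishing on $F$. Multiplying $Q$ by a constant, we assume $\theta=1$.

Let $I$ be $J_1$ or $J_2$. Let $\Delta$ be the diagonal matrix with entries $\min(D_{ii},1)$, $i\in I$, and put $W:=\widetilde U_I\Delta$. Since $A$ vanishes on $F$,
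$$A^{1/2}\Phi_I\Delta=A^{1/2}(G_I\Delta+tHW). \tag{2.7}$$
Every row $w$ of $W$ is $d$-sparse. Since $\Delta_{ii}\le D_{ii}$, it follows from (2.1) that $|\Phi_I\Delta w|_A^2\le\Lambda\|w\|_2^2$. Summing over the rows gives
$$|\Phi_I\Delta W^T|_A^2\le\Lambda\|W\|_F^2\le\Lambda M.$$
Let $P$ be the orthogonal projection onto the span of the right singular vectors of $W$ with singular values at least $\sigma$. Then $\sigma^2P\preceq W^TW$, and therefore
$$|\Phi_I\Delta P|_A\le(\Lambda M)^{1/2}/\sigma=(8\Lambda N)^{1/2}. \tag{2.8}$$

First take $I=J_1$. Then $\Delta=\mathrm{Id}$, and (2.3) gives $WPW^T\succeq\sigma^2O_IO_I^T$. By (2.7) and (2.4),
$$|\Phi_IP|_A\ge t\sigma|HO_I|_A-|G_I|_A\ge\Big(\frac{120}{16\sqrt8}-\frac32\Big)\sqrt{Md}\ge\sqrt{Md}.$$
Together with (2.8) this yields
$$Md\le8\Lambda N. \tag{2.9}$$

Now take $I=J_2$. Then $Q\Phi_I\Delta=\Psi_{J_2}$. The operator norm of $W(\mathrm{Id}-P)$ is at most $\sigma$. Using (2.1), (2.7), (2.4), (2.8), and (2.9), we obtain
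$$\begin{aligned}\|\Pi\Psi_{J_2}\|_F\le|\Phi_I\Delta|_A&\le|\Phi_I\Delta P|_A+|G_I|_A+t\sigma|H|_A\\&\le(8\Lambda N)^{1/2}+66\sqrt{Md}\le67(8\Lambda N)^{1/2}.\end{aligned}$$
Comparison with (2.6) gives $\Lambda/\lambda\ge M/(16\cdot67^2N)$. This proves (2.5).

*Conclusion.* Given $J$ and $k$, put $\mu:=\min(|J|,k^2/L)$ and $M:=\lfloor\mu/30000\rfloor$. If $M<N$, then $\mu\le Cn$, and (1.2) holds for small $c$ because $\kappa_k\ge1$. Otherwise $2M\le|J|$ and $6d(M)\le12(201ML)^{1/2}\le k$. Then (1.2) follows from (2.5) by monotonicity. ∎

**Corollary 2.1.** *Let $\Phi$ be as in Theorem 2.1 and put $C_1:=2/c$. Let $0\le\delta<1$ and $k^2>C_1nL/(1-\delta)$. If $\delta_k(Q\Phi_JD)\le\delta$ for some $Q$ and $D$, then*
$$|J|\le\frac{C_1n}{1-\delta}.$$
*In particular, at least $(1-\delta)m/(C_1n)$ such sets $J$ are needed to cover all columns of $\Phi$.*

*Proof.* By (1.2), $\min(|J|,k^2/L)\le C_1n/(1-\delta)$. ∎

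For fixed $\delta$ the bound on $|J|$ has the right order, since $\Phi$ has $n$ linearly independent columns.

## 3. An example for small orders

The restriction $k^2\gtrsim nL$ in Corollary 2.1 comes from the heavy rows, each of which cost us one dimension. In this section we replace the rows of $U$ by dyadic intervals. All intervals containing a given one can then be cancelled by a single linear condition. Put $\nu:=\lceil\log_2m\rceil$.

**Theorem 3.1.** *For all $n<m$ there is an $n\times m$ matrix $\Phi$ which has WP with an absolute constant and satisfies*
$$\kappa_k(\Phi,J)\ge c\min\Big(\frac k{\nu^2},\frac{|J|}{n\nu^3}\Big)$$
*for every $k\ge1$ and every nonempty $J\subset[1,m]$.*

*Proof.* Consider the binary tree of dyadic subintervals of $\{1,\dots,2^\nu\}$. For $i\le m$, let $b_i$ be the vector, indexed by the nodes, which equals $1$ at the leaf $i$, equals $\nu^{-1/2}$ at the $\nu$ ancestors of this leaf, and vanishes elsewhere. The matrix $B$ with columns $b_i$ satisfies the assumptions of Lemma 2.1 with $a=\sqrt2$. We take $\Phi:=GB$ with $G$ Gaussian, and denote the columns of $\Phi$ by $\phi_i$.

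For an inner node $v$ and $i\in v$, let $b_i^v$ be the restriction of $b_i$ to the nodes strictly below $v$. The difference $b_i-b_i^v$ is the same for all $i\in v$. In this proof
$$N:=16n,\qquad\rho:=40\nu,\qquad d:=64(\rho\nu+1),\qquad k_0:=2d+2\le6000\nu^2.$$

*Choice of $G$.* Let $\mathcal Y$ consist of all vectors $b_i^v$ and all averages $(b_{i_1}+\dots+b_{i_\rho})/\rho$. Then $|\mathcal Y|\le2^{\rho\nu+1}\le e^{d/64}$.

Let $Y$ be a matrix with $N$ columns from $\mathcal Y$. Then $GY$ is distributed as $Z(Y^TY)^{1/2}$, where $Z$ is an $n\times N$ Gaussian matrix. By Lemma 2.2 and the union bound, with probability at least $1-2e^{-Nd/64}$ all such $Y$ and all $A\in\mathcal A_d$ satisfy
$$\tfrac12s_N(Y)\sqrt{Nd}\le|GY|_A\le\tfrac32s_1(Y)\sqrt{Nd}. \tag{3.1}$$
Since $2e^{-Nd/64}+e^{-n/32}<1$, we can fix $G$ so that both (3.1) and WP hold.

*Disjoint nodes.* Let $\ell\ge2$ and $|I|\ge2N\nu\ell$. We show that there are $N$ disjoint nodes, each containing at least $\ell$ elements of $I$. Call a node with at least $\ell$ elements of $I$ *full*. The root is full and the leaves are not. So every element of $I$ lies in a non-full child of a full node, and there are at least $|I|/(2\ell)$ full nodes. Each of them contains a minimal full node, and a minimal full node is contained in at most $\nu$ of them. Thus there are at least $N$ minimal full nodes, and these are disjoint.

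*Two averaged estimates.* Let $v_1,\dots,v_N$ be disjoint inner nodes, and let $T_j\subset v_j\cap[1,m]$ be nonempty. Put $\xi_i:=Gb_i^{v_j}$ for $i\in T_j$. If we choose one index $i$ from each $T_j$, the vectors $b_i^{v_j}$ have disjoint supports and norms at most $\sqrt2$. Applying (3.1) and averaging over the choices, we get
$$\sum_{j=1}^N\frac1{|T_j|}\sum_{i\in T_j}|\xi_i|_A^2\le5Nd. \tag{3.2}$$

Let $\bar\phi_j$ be the average of the $\phi_i$ over $i\in T_j$. We estimate it by Maurey's empirical method. Let $y_j$ be the average of $\rho$ independent uniform samples from $\{b_i:i\in T_j\}$. The rows of $Y=[y_1\ \dots\ y_N]$ with indices $v_1,\dots,v_N$ form the matrix $\nu^{-1/2}\mathrm{Id}$. Hence (3.1) gives $|GY|_A^2\ge Nd/(4\nu)$. On the other hand, $\phi_i-\xi_i$ is constant on $T_j$, so
$$\mathbb E|Gy_j|_A^2\le|\bar\phi_j|_A^2+\frac1{\rho|T_j|}\sum_{i\in T_j}|\xi_i|_A^2.$$
By (3.2),
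$$\sum_{j=1}^N|\bar\phi_j|_A^2\ge\frac{Nd}{4\nu}-\frac{5Nd}\rho=\frac{Nd}{8\nu}. \tag{3.3}$$

*Conclusion.* We may assume that $k\ge k_0$ and $|J|\ge64n\nu k_0$, since otherwise the claimed bound is at most $1$ for small $c$. Put
$$\ell:=\min\big(k,\lfloor|J|/(64n\nu)\rfloor\big)\ge k_0.$$
Let $\lambda>0$ and $\Lambda$ be the minimum and the maximum of $\|Q\Phi_JDx\|_2^2$ over $k$-sparse unit vectors. Normalize $D$ so that both $J_1:=\{i:D_{ii}\ge1\}$ and $J_2:=\{i:D_{ii}\le1\}$ have at least $|J|/2\ge2N\nu\ell$ elements. For $k$-sparse $x$ we then have
$$\|Q\Phi x\|_2^2\le\Lambda\|x\|_2^2\ \text{ if }\operatorname{supp}x\subset J_1,\qquad\|Q\Phi x\|_2^2\ge\lambda\|x\|_2^2\ \text{ if }\operatorname{supp}x\subset J_2.$$
Apply Lemma 2.4 with $F=\{0\}$. Since $\lambda>0$, the rank of $Q$ is at least $k_0>d$. So (2.1) holds, and we may assume $\theta=1$.

Choose sets $T_j\subset J_1$ of size $\ell$ in $N$ disjoint nodes. By (3.3), some $j$ has $|\bar\phi_j|_A^2\ge d/(8\nu)$. Taking for $x$ the indicator of this $T_j$, we get $\Lambda\ge\ell d/(8\nu)$.

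Next choose sets $T_j\subset J_2$ of size $k_0$ in $N$ disjoint nodes. By (3.2), some $j$ has $\sum_{i\in T_j}|\xi_i|_A^2\le5dk_0$. Consider the vectors $x$ supported on this $T_j$ with $\sum_ix_i=0$ and $\Pi Q\Phi x=Q\Phi x$. They form a subspace of dimension at least $k_0-d-1=k_0/2$. On this subspace $\Phi x=\sum_ix_i\xi_i$, and so
$$\lambda\|x\|_2^2\le\Big|\sum_ix_i\xi_i\Big|_A^2.$$
Summing over an orthonormal basis gives $\lambda\le10d$. Thus $\Lambda/\lambda\ge\ell/(80\nu)$, which implies the theorem. ∎

## 4. Estimates in the opposite direction

In this section $\Phi$ is any $n\times m$ matrix satisfying (1.1). We start with an elementary bound.

**Proposition 4.1.** *Let $|J|\ge S$, and let $P$ be the orthogonal projection of $\mathbb R^J$ onto $\mathcal N(\Phi_J)^\perp$. Let $1\le k\le S/4$. Then $\|Px\|_2^2\ge\frac{S}{16|J|}\|x\|_2^2$ for $k$-sparse $x$. Consequently,*
$$\kappa_k(\Phi,J)\le16C_0^2L\,|J|/n.$$

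*Proof.* Applying (1.1) to $x-Px$, we get
$$\|x\|_2\le\|Px\|_2+S^{-1/2}(\|x\|_1+\|Px\|_1)\le2(|J|/S)^{1/2}\|Px\|_2+\tfrac12\|x\|_2.$$
It remains to note that $\|Px\|_2\le\|x\|_2$ and that $P=Q\Phi_J$ for some $Q$. ∎

So the linear growth in $|J|$ in (1.2) cannot be improved by more than a factor $CL$. The next result shows that for very small $k$ a large RIP submatrix does exist.

**Theorem 4.1.** *Let $k\ge1$ and $R:=\lceil4k^2\ln(128n/S)\rceil$, and assume that $S\ge16R$. Then there is a set $J$ with*
$$\kappa_k(\Phi,J)\le3,\qquad|J|\ge\frac S{32R}\Big(\frac mn\Big)^{1/R}.$$

*Proof.* Let $M$ be the largest size of a set $J$ with $\kappa_k(\Phi,J)\le3$, and put $a:=\lfloor S/(16R)\rfloor\ge S/(32R)$. Take $P$ from Proposition 4.1 with $J=[1,m]$, denote its columns by $p_i$, and put $\lambda:=S/(16m)$. Any $\lfloor S/4\rfloor$ columns of $\Phi$ are linearly independent, so $M\ge a$.

We construct sets $I_j$ and orthogonal projections $\Pi_j$ of corank at most $ja$ such that
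$$|I_j|\ge\frac m2\Big(\frac aM\Big)^j,\qquad\|\Pi_jp_i\|_2^2\le\frac{2n}m\Big(1-\frac1{4k^2}\Big)^j\quad(i\in I_j). \tag{4.1}$$
Since $\sum_i\|p_i\|_2^2\le n$, this is possible for $j=0$ with $\Pi_0=\mathrm{Id}$.

Suppose that $I_j$ and $\Pi_j$ are given. If all the vectors $\Pi_jp_i$, $i\in I_j$, vanish, we change nothing. Otherwise choose among the nonzero ones a maximal family whose pairwise cosines are at most $1/(2k)$ in absolute value. After normalization this family has $\delta_k\le1/2$, so it has at most $M$ members.

Assign each nonzero $\Pi_jp_i$ to a member with which its cosine exceeds $1/(2k)$ in absolute value, and assign the zero vectors arbitrarily. Keep the $a$ members that receive the most indices, or all members if there are fewer than $a$. Let $I_{j+1}$ consist of the indices assigned to the kept members, and obtain $\Pi_{j+1}$ by adding these members to the kernel of $\Pi_j$. Then (4.1) holds for $j+1$.

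After $R$ steps we have $\|\Pi_Rp_i\|_2^2\le\lambda/4$ on $I_R$. The corank of $\Pi_R$ is at most $S/16\le\lfloor S/4\rfloor/2$. If $|I_R|\ge\lfloor S/4\rfloor$, this contradicts Proposition 4.1 and Lemma 2.3. Hence $|I_R|<S/4$, and (4.1) gives $(M/a)^R>2m/S\ge m/n$. ∎

Fix $C_0$, $\alpha>1$, and $\varepsilon>0$, and let $m=\lceil n^\alpha\rceil$ with $n\to\infty$. For $k\le(\log m)^{1/2-\varepsilon}$, Theorem 4.1 gives every WP matrix a set $J$ with $\kappa_k(\Phi,J)\le3$ for which $|J|/n$ grows faster than any power of $\log m$. For $k\ge C\log^2m$, Theorem 3.1 gives a WP matrix in which every such set has $|J|\le Cn\log^3m$. For $k\ge C(n\log m)^{1/2}$, Theorem 2.1 gives a WP matrix in which every such set has $|J|\le Cn$.
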